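# The Convergence Order of Adaptive Finite Elements with Threshold Marking

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold marking refines every element whose error indicator exceeds a tolerance fixed in advance. It needs no comparison between elements, which is why it is used in adaptive mesh refinement codes and in convolutional neural networks (CNNs) that emulate adaptive solvers. The optimality theory of adaptive methods does not cover it: unresolved singularities pollute the indicators everywhere, and superfluous elements are never removed.

We determine when this strategy has optimal order for planar diffusion problems, using the standard residual estimator and elements of degree $p$. If the coefficient is piecewise $C^\alpha$ with $\alpha\ge p$, then every order $s\le p/2$ that the best meshes attain is also attained by threshold marking, up to an arbitrarily small loss. This includes linear elements with piecewise Lipschitz coefficients on Lipschitz polygons. For every $1\le\alpha<p$ the statement is false, and we find the exact worst-case exponent for the number of elements. For example, quadratic elements can converge with an order arbitrarily close to $2/3$ on problems where Dörfler marking has order $1$. The upper bound is proved in every dimension and allows inexact masks.

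## 1 Introduction

Neural networks that imitate classical solvers are a successful tool for parametric partial differential equations. Multilevel CNNs can emulate multigrid methods [14], and Schütte and Eigel [19] extended this to an entire adaptive finite element method (AFEM), with sparse images in place of locally refined meshes. Their network decides on each element separately, by comparing its indicator with a prescribed threshold. They show that the network is as accurate as the AFEM it emulates, and they leave the convergence of that AFEM open. The efficiency of such an architecture depends on this question, because the marking determines how many pixels are active.

The rule is much older than this application. It underlies cell flagging in adaptive mesh refinement [2] and is the simplest way to aim at equidistributed errors [1]. Eriksson and Johnson [12] justified a related tolerance-driven remeshing algorithm in a model case, and plain convergence is known for a wide class of marking strategies [17]. Thresholding the local approximation errors of a *known* function is also well understood [4].

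The known optimality theorems for AFEM use strategies that compare the indicators of the whole mesh. For Dörfler marking [11], optimal rates were established in [3, 21, 7, 6], and recently for all bulk parameters below one [10]. A modified maximum strategy is instance optimal [9], and Li [16] proved rate optimality of the plain maximum strategy. Recurrent networks that realize optimal refinement were constructed in [5]. To our knowledge, neither an optimal order nor a counterexample was known for a fixed threshold.

### 1.1 The threshold marking approach

We consider the diffusion problem
$$-\nabla\cdot(\kappa\nabla u)=f\ \text{ in } D,\qquad u=0\ \text{ on }\partial D,$$
where $f\in L^2(D)$ and $\kappa$ is uniformly positive and piecewise $C^\alpha$, $\alpha\ge1$. Starting from a fixed mesh, the loop
$$\text{Solve}\to\text{Estimate}\to\text{Mark}\to\text{Refine}$$
is run with elements of degree $p$, and $T$ is marked if $\eta_T^2>\delta$. Let $\mathcal T_\delta$ and $u_\delta$ be the final mesh and solution. We write $u\in\mathbb A^s$ if the estimator decays like $N^{-s}$ on the best meshes with $N$ elements. In the plane our results read as follows.

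**Theorem 1.1 (Order of threshold marking).** *Let $d=2$ and $\varepsilon>0$.*

1. *If $u\in\mathbb A^s$ with $0<s\le p/2$, then for all $\delta\in(0,1/2]$*
$$\|\nabla(u-u_\delta)\|\le C\delta^{\frac{s}{1+2s}},\qquad \#\mathcal T_\delta\le C\delta^{-\frac1{1+\min\{2s,\alpha\}}-\varepsilon}.$$
*In particular, if $\alpha\ge2s$, then $\|\nabla(u-u_\delta)\|\le C(\#\mathcal T_\delta)^{-s+\varepsilon}$.*

2. *If $\alpha<p$, then there are $\kappa$ and $f$ on the unit square with $u\in\mathbb A^{p/2}$ such that for all sufficiently small $\delta$*
$$\|\nabla(u-u_\delta)\|\ge\delta^{\frac{p}{2+2p}+\varepsilon},\qquad \#\mathcal T_\delta\ge\delta^{-\frac1{1+\alpha}+\varepsilon}.$$

The difficulty is that during most of the run the error is far larger than the tolerance. Pollution that is negligible compared with the current error can therefore trigger refinement. Moreover, the intermediate meshes may be strongly graded, and local estimates on such meshes lose a constant factor per scale. Over $\log(1/\delta)$ scales this would be a power of $\delta$.

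The proof avoids this loss by following the algorithm in time. A factor is lost on a given scale only if an element of comparable size is marked nearby in the same step. Each element is marked at most once, so at any location only a few steps have a large loss. In a few steps the mesh can grow by only a few generations.

### 1.2 Main contributions

The first contribution is a complexity bound for threshold marking in every dimension and degree (Theorem 5.1). It needs no coarsening, no interior node property and no additional mesh grading. It is governed by the approximability of $u$ and by that of local solutions of the homogeneous equation.

The second is an example showing that the latter quantity really matters (Theorem 5.3). The example lies in the standard setting of [7]. Hence the axioms of adaptivity [6] do not imply optimality of threshold marking.

We work with conforming bisection meshes, whereas [19] uses hanging nodes. The arbitrarily small loss in the exponent is not removed.

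### 1.3 Structure of the paper

Section 2 introduces the method, and Section 3 collects what follows from Galerkin orthogonality. Section 4 bounds the pollution locally. The main theorems are in Section 5, followed by an outlook. The appendices contain the proofs of the local lemmas and of the lower bound.

## 2 Finite element discretization and notation

### 2.1 Problem setting

Let $D\subset(0,1)^d$, $d\ge2$, be a Lipschitz polytope with a conforming simplicial mesh $\mathcal T_0$. We assume $0<\mathfrak c\le\kappa\le\mathfrak C$ and $\kappa|_T\in C^\alpha(T)$ for all $T\in\mathcal T_0$, with $\alpha\ge1$. For integer $\alpha$ this means $C^{\alpha-1,1}$. We set
$$a(v,\varphi)=\int_D\kappa\nabla v\cdot\nabla\varphi\,dx,\qquad \|v\|_a^2=a(v,v),\qquad \|v\|_\omega=\|v\|_{L^2(\omega)},\qquad\|v\|=\|v\|_D.$$
Functions in $H_0^1(D)$ are extended by zero. The solution $u\in H^1_0(D)$ satisfies $a(u,\varphi)=(f,\varphi)$ for all $\varphi\in H_0^1(D)$.

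We call $v\in H^1_0(D)$ *$a$-harmonic* in an open set if $a(v,\varphi)=0$ for all $\varphi\in H^1_0(D)$ that vanish outside this set. Let $\Sigma$ be the union of the $(d-2)$-dimensional faces of $\mathcal T_0$. We use two classical estimates, for $x\in\overline D$.

**(R1)** There is $\lambda\in(0,1]$ such that for $0<t\le R\le1$ and $v$ $a$-harmonic in $B(x,R)$,
$$\|\nabla v\|_{B(x,t)}\lesssim(t/R)^{d/2-1+\lambda}\|\nabla v\|_{B(x,R)}.$$

**(R2)** There is $c_0>0$ with the following property. If $\beta\in(0,\alpha)$ is not an integer, $t\le c_0\operatorname{dist}(x,\Sigma)$, and $v$ is $a$-harmonic in $B(x,t)$, then
$$\|\nabla v\|_{C^\beta(B(x,t/2)\cap T)}\lesssim t^{-d/2-\beta}\|\nabla v\|_{B(x,t)}\qquad\text{for all }T\in\mathcal T_0 .$$

Estimate (R1) is the De Giorgi–Nash theorem combined with Caccioppoli's inequality [13, Ch. 8]. In (R2) the ball meets at most one facet of $\mathcal T_0$, so this is the Schauder estimate at a flat boundary or interface [13, 24]. We define
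$$\sigma=\min\Big\{\frac{p}{d},\ \frac{\alpha}{d},\ \frac{\lambda}{d-2}\Big\},\tag{2.1}$$
where the last entry is omitted for $d=2$.

Hidden constants never depend on $\delta$, on the step, or on the current mesh. In the upper bounds they depend on $\kappa$ only through the quantities above, so they are uniform for parametric families with uniform bounds.

### 2.2 Mesh refinement

A *mesh* is a conforming refinement of $\mathcal T_0$ by newest vertex bisection, where $\mathcal T_0$ satisfies the matching condition of [22]. We write $\operatorname{gen}T$ for the number of bisections that produce $T$, and $h_T=|T|^{1/d}$. The patch $\omega_T$ is the union of the elements touching $T$. The uniform mesh $\mathcal U_j$ consists of all simplices of generation $dj$.

Fix $b\ge1$. Given $\mathcal M_k\subset\mathcal T_k$, let $\mathcal T_{k+1}$ be the coarsest refinement in which every element of $\mathcal M_k$ is bisected $b$ times. The following facts are standard [3, 7, 22].

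**(M1)** Meshes are uniformly shape regular and $h_T\simeq2^{-\operatorname{gen}T/d}$. Two elements of one mesh satisfy $h_T\lesssim h_{T'}+\operatorname{dist}(T,T')$.

**(M2)** The coarsest common refinement $\mathcal T\oplus\mathcal S$ is a mesh, and $\#(\mathcal T\setminus(\mathcal T\oplus\mathcal S))\le\#\mathcal S$.

**(M3)** $\#\mathcal T_K\lesssim\#\mathcal T_0+\sum_{k<K}\#\mathcal M_k$.

**(M4)** For each $T\in\mathcal T_{k+1}\setminus\mathcal T_k$ there is $T'\in\mathcal M_k$ with $\operatorname{gen}T\le\operatorname{gen}T'+b$ and $\operatorname{dist}(T,T')\lesssim h_T$. We call $T'$ a *cause* of $T$. In particular, all generations in $\mathcal T_k$ are at most $bk$.

Let $V(\mathcal T)\subset H_0^1(D)$ be the Lagrange space of degree $p$, and let $u_{\mathcal T}$ be the Galerkin solution. The Scott–Zhang projection $J=J_{\mathcal T}$ onto $V(\mathcal T)$ [20] satisfies
$$h_T^{-1}\|v-Jv\|_T+\|\nabla Jv\|_T\lesssim\|\nabla v\|_{\omega_T}.$$
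It is local, and $Jv=v$ on $T$ if $v$ is piecewise polynomial of degree $p$ on $\omega_T$. For Lipschitz $\chi$ and $v\in V(\mathcal T)$, subtracting a constant from $\chi$ and using an inverse estimate gives
$$h_T^{-1}\|(1-J)(\chi v)\|_T+\|\nabla(1-J)(\chi v)\|_T\lesssim\|\nabla\chi\|_{L^\infty(\omega_T)}\|v\|_{\omega_T}.\tag{2.2}$$
We abbreviate $I_j=J_{\mathcal U_j}$.

### 2.3 Error estimation

For $v\in V(\mathcal T)$, $g\in L^2(D)$ and an element $T$ of $\mathcal T$ or of a refinement, let
$$\eta_T(v,g)^2=h_T^2\|g+\nabla\cdot(\kappa\nabla v)\|_T^2+h_T\|[\![\kappa\nabla v\cdot n]\!]\|_{L^2(\partial T\cap D)}^2 .$$
We write $\eta_{\mathcal T}(\mathcal M)^2=\sum_{T\in\mathcal M}\eta_T(u_{\mathcal T},f)^2$ and $\eta_{\mathcal T}=\eta_{\mathcal T}(\mathcal T)$. The estimator has the following properties [7].

**(E1)** $\eta_T$ is a seminorm in $(v,g)$, and $\eta_T(v,0)\lesssim\|\nabla v\|_{\omega_T}$.

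**(E2)** Let $v\in V(\mathcal T)$ and $T\in\mathcal T$. Any nonoverlapping descendants $T'$ of $T$ with $\operatorname{gen}T'\ge\operatorname{gen}T+l$ satisfy $\sum_{T'}\eta_{T'}(v,g)^2\le2^{-l/d}\eta_T(v,g)^2$.

**(E3)** For $\varphi\in H_0^1(D)$,
$$|a(u-u_{\mathcal T},\varphi)|\lesssim\sum_{T\in\mathcal T}\eta_T(u_{\mathcal T},f)\|\nabla\varphi\|_{\omega_T}.$$
If $\varphi\in V(\mathcal T')$ for a refinement $\mathcal T'$, the sum may be restricted to those $T$ whose patch contains an element of $\mathcal T\setminus\mathcal T'$.

They imply reliability, $\|u-u_{\mathcal T}\|_a\lesssim\eta_{\mathcal T}$, and quasi-monotonicity, $\eta_{\mathcal T'}\lesssim\eta_{\mathcal T}$.

**Definition 2.1 (Approximation class).** For $s>0$ we write $u\in\mathbb A^s$ if
$$\sup_{N\ge\#\mathcal T_0}N^s\min_{\#\mathcal S\le N}\eta_{\mathcal S}<\infty .$$
Constants may depend on this supremum.

For $u\in\mathbb A^s$ and $0<t\le1$, the choice $N\simeq t^{-1/(1+2s)}$ shows
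$$\mathcal J(t):=\min_{\mathcal S}\big(\eta_{\mathcal S}^2+t\,\#\mathcal S\big)\lesssim t^{\frac{2s}{1+2s}}.\tag{2.3}$$

### 2.4 Marking and the adaptive method

We allow some slack, so that approximate indicators are covered. Any fixed factor could replace the factor 2.

**Definition 2.2 (AFEM with threshold marking).** Fix $\delta\in(0,1/2]$. For $k=0,1,\dots$ perform the following steps.

1. Compute $u_k=u_{\mathcal T_k}$ and its indicators.
2. Choose $\mathcal M_k\subset\mathcal T_k$ with
$$\{T:\eta_T(u_k,f)^2>2\delta\}\subset\mathcal M_k\subset\{T:\eta_T(u_k,f)^2>\delta\}.\tag{2.4}$$
3. Stop if $\mathcal M_k=\emptyset$. Otherwise refine to obtain $\mathcal T_{k+1}$.

We write $\eta_k=\eta_{\mathcal T_k}$. After termination, the sequence is continued as a constant one.

## 3 Estimates from Galerkin orthogonality

The accuracy of the method is always optimal for the given tolerance. The proof uses the comparison argument of [21, 7]; see [16] for its use with maximum marking.

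**Lemma 3.1 (Accuracy).** *There is $K\lesssim\log(2+\eta_0^2/\delta)$ such that $\eta_k^2\lesssim\mathcal J(\delta)$ for all $k\ge K$.*

*Proof.* Let $\mathcal S$ attain $\mathcal J(\delta)$ and put $\mathcal T'=\mathcal T_k\oplus\mathcal S$. Let $\mathcal R$ be the set of elements of $\mathcal T_k$ touching an element of $\mathcal T_k\setminus\mathcal T'$. Then $\#\mathcal R\lesssim\#\mathcal S$ by (M2), and $\|u_{\mathcal T'}-u_k\|_a\lesssim\eta_k(\mathcal R)$ by (E3). Property (E1), quasi-monotonicity and (2.4) give
$$\eta_k^2\lesssim\eta_{\mathcal S}^2+\eta_k(\mathcal R)^2\lesssim\mathcal J(\delta)+\eta_k(\mathcal M_k)^2 .$$
Hence there is $C$ such that $\eta_k^2\lesssim\eta_k(\mathcal M_k)^2$ as long as $\eta_k^2>C\mathcal J(\delta)$. This is Dörfler's condition. By [7, Theorem 4.1], each such step reduces $\|u-u_k\|_a^2+c\,\eta_k^2$ by a fixed factor, for a suitable $c>0$. Since $\mathcal J(\delta)\ge\delta$, this phase ends after the stated number of steps. Quasi-monotonicity covers all later steps. ∎

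The next lemma uses the dyadic decomposition from the Rademacher–Menshov theorem.

**Lemma 3.2 (Remaining refinement).** *For every $K\ge0$, with $X=\eta_K^2/\delta$,*
$$\sum_{k\ge K}\#\mathcal M_k\lesssim X\log^2(2+X).$$
*In particular, the algorithm terminates.*

*Proof.* Consider finitely many steps $K\le k<K'$ before termination, in which $M$ elements are marked in total. Then $K'-K\le M$. Put $L=\lceil\log_2(M+1)\rceil$.

By the binary expansion of $k-K$, the difference $u_k-u_K$ is a sum of at most $L$ blocks $u_{i'}-u_i$ with $i'\le k$. Here $[i-K,i'-K)$ is a dyadic interval of length less than $2^L$. For $T\in\mathcal M_k$ it follows that
$$\delta<(L+1)\Big(\eta_T(u_K,f)^2+\sum_{\text{blocks}}\eta_T(u_{i'}-u_i,0)^2\Big).$$

We sum over all marked simplices, each of which occurs only once. By (E2) and a geometric series, the first terms sum to at most $C\eta_K^2$. In the same way, using also (E1), a fixed block contributes at most $C\|u_{i'}-u_i\|_a^2$. Blocks of equal length are orthogonal, so together they contribute at most $C\|u-u_K\|_a^2\lesssim\eta_K^2$. Thus $M\lesssim X\log^2(2+M)$, which implies the claim. ∎

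It remains to count the elements marked in the first $O(\log(1/\delta))$ steps. For these steps, Lemma 3.2 gives only $\delta^{-1}\log^2(1/\delta)$.

## 4 Pollution on multiple scales

Let $u\in\mathbb A^s$. We fix $\gamma$ and a noninteger $\beta>0$ with
$$\frac1{1+2\min\{s,\sigma\}}<\gamma<1,\qquad\beta<\min\{p,\alpha\},\qquad\frac d{d+2\beta}<\gamma .$$

### 4.1 Local approximation

A dyadic cube $Q$ has *level* $n$ if its side length is $2^{-n}$. We set
$$B_t(Q)=\{x:\operatorname{dist}_\infty(x,Q)<t2^{-n}\},\qquad \ell_Q=2^{-n}+\operatorname{dist}(Q,\Sigma),\qquad w(Q)=2^{-n(d/2+\beta)}\ell_Q^{\lambda-1-\beta}.$$
The weights of a cube and of its children are comparable.

The integer $r\ge r_0$ is a parameter to be chosen at the end. The constant $r_0$ is so large that any fixed number of element layers of $\mathcal U_{n+r}$ occurring below has width less than $2^{-n-1}$. *Hidden constants do not depend on $r$.*

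The local approximation error $r$ levels below $Q$ is measured by
$$A_r(v,g;Q)=\|\nabla(v-I_{n+r}v)\|_{B_7(Q)}+\Big(\sum_{T\in\mathcal U_{n+r},\ T\cap B_7(Q)\ne\emptyset}\eta_T(I_{n+r}v,g)^2\Big)^{1/2}.$$
This is a seminorm in $(v,g)$.

**Lemma 4.1 (Local solutions).** *There is $\mu\in(0,1]$ such that the following holds for every dyadic cube $P$ of level $i\ge0$.*

1. *For $\tau\in\{2\gamma,2\}$ and $j\ge i$, the cubes $Q$ of level $j$ that meet $B_8(P)$ satisfy*
$$\sum_Qw(Q)^\tau\lesssim2^{-\tau\mu(j-i)}w(P)^\tau .$$
2. *If $v$ is $a$-harmonic in $B_8(P)$ and $Q\subset P$ is dyadic, then*
$$A_r(v,0;Q)\lesssim2^{-\mu r}\,\frac{w(Q)}{w(P)}\,\|\nabla v\|_{B_8(P)} .$$

For dyadic $Q\subset[0,1]^d$ we define
$$G(Q)=w(Q)\Big(1+\sum_{Q\subset P\subset[0,1]^d}\frac{A_r(u,f;P)}{w(P)}\Big),$$
where the sum runs over dyadic cubes. This quantity does not depend on the run of the algorithm. It will bound the pollution that all coarser scales cause in $Q$.

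**Lemma 4.2 (Summability).** *For $N\ge1$, the dyadic cubes $Q\subset[0,1]^d$ of level at most $N$ satisfy $\sum_QG(Q)^{2\gamma}\lesssim N^3$.*

Both lemmas are proved in Appendix A.

### 4.2 Passing from one scale to the next

Let $\Pi_Q$ be the $a$-orthogonal projection onto the functions in $H_0^1(D)$ that vanish outside $B_8(Q)$. For $Q$ of level $n$ and a step $k$, put
$$e_k=u-u_k,\qquad\rho_k(Q)=\|\Pi_Qe_k\|_a,\qquad U_{k,Q}=u_k+\Pi_Qe_k .$$
Thus $\rho_k(Q)$ is the dual norm of the residual on $B_8(Q)$, and $U_{k,Q}$ solves the differential equation there. We distinguish coarse and fine elements near $Q$:

- $\mathcal C_k(Q)$ is the set of $T\in\mathcal T_k$ whose patch meets $B_8(Q)$ and contains an element of generation less than $d(n+r)$.
- $\mathcal F_k(Q)$ is the set of $T\in\mathcal T_k$ that meet $B_1(Q)$ and have generation at least $d(n+r)$.

The following is an interior estimate in the tradition of [18, 8]. The coarse elements enter only through their indicators.

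**Lemma 4.3 (One scale).** *Let $r\ge2r_0$ and $\theta=2^{-\mu r/4}$. For every child $Q'$ of $Q$,*
$$\rho_k(Q')\lesssim\theta\rho_k(Q)+A_r(U_{k,Q},f;Q)+\eta_k(\mathcal C_k(Q)).\tag{4.1}$$
*Moreover,*
$$\eta_k(\mathcal F_k(Q))\lesssim\rho_k(Q)+A_r(U_{k,Q},f;Q).\tag{4.2}$$

The proof is in Appendix B.

### 4.3 Active scales

**Definition 4.4 (Active cube).** A cube $Q$ of level $n$ is *active in step $k$* if $B_8(Q)$ meets an element of $\mathcal T_k$ of generation at least $dn$, and $\mathcal C_k(Q)$ contains a marked element.

Suppose that the first of these two conditions holds. By (M1), every $T\in\mathcal C_k(Q)$ then satisfies $2^{-n-r}\lesssim h_T\lesssim2^{-n}$ and $\operatorname{dist}(T,Q)\lesssim2^{-n}$. There are at most $C2^{dr}$ such simplices in the entire bisection forest. Since no simplex is marked twice,
$$\text{each cube is active in at most }C2^{dr}\text{ steps.}\tag{4.3}$$
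If the first condition holds but $Q$ is not active, then (2.4) gives
$$\eta_k(\mathcal C_k(Q))\lesssim2^{dr/2}\sqrt\delta .\tag{4.4}$$

**Theorem 4.5 (Local pollution bound).** *Let $r\ge2r_0$ and let $Q\subset[0,1]^d$ have level $n$. Suppose that $\mathfrak a$ of its proper ancestors are active in step $k$. Then, with $C$ independent of $r$,*
$$\eta_k(\mathcal F_k(Q))\lesssim C^{\mathfrak a}(1+C\theta)^n\Big(G(Q)+n2^{dr/2}\sqrt\delta\Big).$$

*Proof.* We may assume $\mathcal F_k(Q)\neq\emptyset$. Let $[0,1]^d=Q_0\supset\dots\supset Q_n=Q$ be the ancestors of $Q$. Each of them satisfies the first condition of Definition 4.4. Write
$$\rho_j=\rho_k(Q_j),\qquad w_j=w(Q_j),\qquad X_j=\sum_{i\le j}\rho_i/w_i .$$
Then $X_0=\|e_k\|_a\lesssim1$.

The spaces onto which the $\Pi_{Q_i}$ project are nested. Hence $v_i=(\Pi_{Q_{i-1}}-\Pi_{Q_i})e_k$ is $a$-harmonic in $B_8(Q_i)$ and satisfies $\|v_i\|_a\le\rho_{i-1}$. Since $\Pi_{Q_0}$ is the identity,
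$$U_{k,Q_j}=u-\sum_{i=1}^jv_i .$$
Lemma 4.1 therefore yields
$$A_r(U_{k,Q_j},f;Q_j)\lesssim A_r(u,f;Q_j)+\theta\,w_jX_j .\tag{4.5}$$

If $Q_j$ is not active, then (4.1), (4.4) and (4.5) give
$$X_{j+1}\le(1+C\theta)X_j+\frac C{w_j}\Big(A_r(u,f;Q_j)+2^{dr/2}\sqrt\delta\Big).$$
If $Q_j$ is active, we use only $\rho_{j+1}\le\rho_j$, which gives $X_{j+1}\le CX_j$.

Solving this recursion and using $w_n\lesssim w_j$ from Lemma 4.1, we obtain
$$w_nX_n\lesssim C^{\mathfrak a}(1+C\theta)^n\big(G(Q)+n2^{dr/2}\sqrt\delta\big).$$
The claim follows from (4.2) and (4.5). ∎

## 5 Convergence results

### 5.1 Upper bound

**Theorem 5.1 (Complexity of threshold marking).** *Let $d\ge2$, $u\in\mathbb A^s$ and $\varepsilon>0$, and let $\sigma$ be given by (2.1). Every run of the method in Definition 2.2 terminates and satisfies*
$$\#\mathcal T_k\le C_\varepsilon\,\delta^{-\frac1{1+2\min\{s,\sigma\}}-\varepsilon}\qquad\text{for all }k\ge0 .$$
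*Moreover, there is $K\lesssim\log(1/\delta)$ such that*
$$\|u-u_k\|_a\lesssim\eta_k\lesssim\delta^{\frac s{1+2s}}\qquad\text{for all }k\ge K .$$

*Proof.* Termination and the error bound follow from Lemmas 3.1 and 3.2 and from (2.3). These also show that
$$\sum_{k\ge K}\#\mathcal M_k\lesssim\delta^{-1/(1+2s)}\log^2(1/\delta).\tag{5.1}$$
By (M3), it remains to count the elements marked in the steps $k<K$. Put $N=bK+1\lesssim\log(1/\delta)$. All generations occurring in these steps are less than $N$.

**(i) A reference partition.** Starting from $[0,1]^d$, subdivide each cube $Q$ whose level is less than $N$ and for which $G(Q)>\sqrt\delta$. We call the resulting cubes *leaves*. By Lemma 4.2, there are at most $CN^3\delta^{-\gamma}$ leaves.

**(ii) Good steps and seeds.** A step is *good* for a leaf $Q$ if at most $\sqrt N$ proper ancestors of $Q$ are active in it. By (4.3), each leaf has at most
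$$m=\lceil C2^{dr}\sqrt N\rceil$$
steps that are not good.

A *seed* is an element of $\mathcal M_k\cap\mathcal F_k(Q)$, where $Q$ is a leaf and $k<K$ is good for $Q$. Leaves of level $N$ have no seeds, and all other leaves satisfy $G(Q)\le\sqrt\delta$. Marked elements have $\eta_T^2>\delta$. Theorem 4.5 therefore shows that the number of seeds per leaf and step is at most a constant times
$$Z=N^22^{dr}C^{2\sqrt N}(1+C\theta)^{2N}.$$

**(iii) Marked elements are coarse or close to a seed.** Let $T$ be marked in a step $k<K$, and let $Q$ be a leaf of level $n$ that meets $T$. At most $C(N+2^{dr+bm})$ simplices of generation less than $d(n+r)+bm$ meet $Q$. It remains to treat the case
$$\operatorname{gen}T\ge d(n+r)+bm .$$

Put $T^0=T$, and let $T^{l+1}$ be a cause of $T^l$ in the sense of (M4). The elements $T^0,\dots,T^m$ are marked in $m+1$ different steps, and
$$\operatorname{gen}T^l\ge\operatorname{gen}T-bl\ge d(n+r).$$
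In particular, none of them belongs to $\mathcal T_0$, so the chain exists. Summing a geometric series, we find that they all lie within distance $C2^{bm/d}h_T\lesssim2^{-n-r}$ of $T$. For $r\ge r_0$ they therefore meet $B_1(Q)$.

At least one of the $m+1$ steps is good for $Q$. Hence some $T^l$ is a seed, and it lies within distance $C2^{bm/d}h_T$ of $T$. For a given seed, at most $C2^{bm}$ simplices $T$ of each generation have this property. Each seed thus accounts for at most $CN2^{bm}$ marked elements.

**(iv) Choice of parameters.** Altogether,
$$\sum_{k<K}\#\mathcal M_k\lesssim N^3\delta^{-\gamma}\cdot N^2\,Z\,2^{dr+bm}\le C_r\exp\big(C_r\sqrt N\big)\,(1+C\theta)^{2N}\,\delta^{-\gamma}.$$
First choose $\gamma$ within $\varepsilon/3$ of its lower bound. Then fix $r$ so large that $(1+C\theta)^{2N}\le\delta^{-\varepsilon/3}$. This is possible because $C$ does not depend on $r$ and $N\lesssim\log(1/\delta)$. Finally, $\exp(C_r\sqrt N)\le C_\varepsilon\delta^{-\varepsilon/3}$. ∎

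For $d=2$ we have $\sigma=\min\{p,\alpha\}/2$, however strong the singularities at corners and cross points are. This proves the first part of Theorem 1.1.

For the Laplacian on a convex polytope one may take $\lambda=1$. In that case $\sigma=p/d$ for linear elements in every dimension, and for $p\le3$ in three dimensions.

### 5.2 Networks with threshold masks

**Corollary 5.2 (Inexact masks).** *Let $u\in\mathbb A^s$ with $s\le\sigma$. Suppose that in each step a network returns numbers $\tilde\eta_T\ge0$ with*
$$|\tilde\eta_T-\eta_T(u_k,f)|\le\sqrt\delta/6,$$
*and marks the elements with $\tilde\eta_T^2>3\delta/2$. For a target error $\tau\in(0,1/2]$, choose $\delta=c\,\tau^{2+1/s}$ with $c$ small. Then $\|u-u_K\|_a\le\tau$ after $K=O(\log(1/\tau))$ steps. The meshes of all these steps together contain $O(\tau^{-1/s-\varepsilon})$ elements, for every $\varepsilon>0$.*

*Proof.* Since $1<\sqrt{3/2}-1/6$ and $\sqrt{3/2}+1/6<\sqrt2$, the masks satisfy (2.4). Apply Theorem 5.1. ∎

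### 5.3 Lower bound

The restriction involving $\alpha$ cannot be dropped.

**Theorem 5.3 (Over-refinement by pollution).** *Let $D=(0,1)^2$, and let $\mathcal T_0$ consist of the eight triangles cut out by the diagonals and midlines. Let $1\le\alpha<p$ and $\varepsilon>0$. There are a piecewise $C^\alpha$ coefficient $\kappa$ and $f\in L^\infty(D)$ with $u\in\mathbb A^{p/2}$ such that, for all sufficiently small $\delta$, every run satisfies*
$$\#\mathcal T_\delta\ge\delta^{-\frac1{1+\alpha}+\varepsilon},\qquad\|\nabla(u-u_\delta)\|\ge\delta^{\frac p{2+2p}+\varepsilon}.$$

The proof is in Appendix C. The coefficient has a strongly singular cross point and, far away from it, a strip in which it is rough in the $x_1$-direction. In the strip the exact solution depends only on $x_2$, so it does not see the roughness. The pollution from the cross point does see it, and this pollution decays so slowly that the algorithm resolves it almost completely.

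Theorems 5.1 and 5.3 together show that the worst-case order for $u\in\mathbb A^{p/2}$ in the plane is
$$\frac p2\cdot\frac{1+\min\{p,\alpha\}}{1+p}.$$
For piecewise Lipschitz coefficients this is less than $1$ for every degree. Dörfler marking attains the order $p/2$ on the same problems [7, 6].

**Remark 5.4.** The loss comes from using the final tolerance from the start. Suppose instead that the threshold is halved each time the loop stops, until it reaches $\delta$. Lemmas 3.1 and 3.2 apply to each stage and give $\#\mathcal T\lesssim\delta^{-1/(1+2s)}\log^2(1/\delta)$ for every $s$. This is essentially the mechanism behind maximum marking [16].

## 6 Outlook

We have shown that purely local marking with a fixed threshold has optimal order whenever $s\le\sigma$. In the plane, the condition $\alpha\ge p$ on the coefficient is necessary and sufficient for this to hold for all $s\le p/2$.

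Three questions remain open. We do not know whether the factor $\delta^{-\varepsilon}$ in Theorem 5.1 can be removed. For $d\ge3$, we have not shown that the entry $\lambda/(d-2)$ in (2.1) is needed. Finally, the proof uses the properties listed in Section 2, and we have not established them for the hanging-node spaces of [19], on which no grading is imposed.

## A Proofs of the approximation lemmas

### A.1 Proof of Lemma 4.1

*Part 1.* By the choice of $\gamma$ and $\beta$, the numbers
$$c_1=\tau(d/2+\beta)-d,\qquad c_2=\tau(d/2-1+\lambda)-(d-2)$$
are positive.

If $\ell_P\ge C2^{-i}$ with $C$ large, then $\ell_Q\simeq\ell_P$ for all cubes in the sum. The sum is then at most $C2^{-c_1(j-i)}w(P)^\tau$.

Otherwise $\ell_P\simeq2^{-i}$. For $i\le l\le j$, at most $C2^{(l-i)(d-2)}2^{(j-l)d}$ of the cubes have $\ell_Q\simeq2^{-l}$. Each of them satisfies
$$w(Q)/w(P)\simeq2^{-(j-l)(d/2+\beta)}\,2^{-(l-i)(d/2-1+\lambda)}.$$
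The sum is therefore at most $Cw(P)^\tau\sum_l2^{-c_1(j-l)-c_2(l-i)}$, which proves the claim.

*Part 2.* Let $Q$ have level $n$. Put $j=n+r$, $h=2^{-j}$ and $R=2^{-i}$, and normalize $\|\nabla v\|_{B_8(P)}=1$. Let $T\in\mathcal U_j$ meet $B_7(Q)$, take $x\in T$, and set
$$\ell_T=h+\operatorname{dist}(T,\Sigma),\qquad t=c\min\{\ell_T,R\},$$
with a small constant $c>0$. The ball $B(x,R/2)$ lies in $B_8(P)$. We claim that
$$\|\nabla(v-I_jv)\|_T+\eta_T(I_jv,0)\lesssim(h/t)^{d/2+\beta}(t/R)^{d/2-1+\lambda}.\tag{A.1}$$

If $t\le Ch$, then $t\simeq h$. In this case (A.1) follows from the stability of $I_j$, (E1) and (R1).

If $t>Ch$ with $C$ large, then $B(x,t/2)$ contains two layers of elements around $T$, and (R2) applies. By (R2) and (R1), the piecewise $C^\beta$ norm of $\nabla v$ on this ball is at most
$$M=Ct^{-d/2-\beta}(t/R)^{d/2-1+\lambda}.$$
Let $v_L$ be the Lagrange interpolant of $v$ on these elements. Since $\beta<p$, we have $|\nabla(v-v_L)|\lesssim h^\beta M$. The normal flux of $v$ is continuous, so the flux jumps of $v_L$ obey the same bound.

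We also have $|\nabla\cdot(\kappa\nabla v_L)|\lesssim h^{\beta-1}M$. For $\beta>1$ this follows by subtracting $\nabla\cdot(\kappa\nabla v)=0$. For $\beta<1$ it follows from $|D^2v_L|\lesssim h^{\beta-1}M$ and $|\nabla v_L|\lesssim M$.

This proves (A.1) with $v_L$ in place of $I_jv$. The identity $I_jv-v_L=I_j(v-v_L)$, stability and (E1) transfer the bound to $I_jv$.

The right-hand side of (A.1) equals $(h/R)^{d/2+\beta}(t/R)^{\lambda-1-\beta}$. Since $\ell_P\ge R$ and $\ell_T\lesssim\ell_P$, we have $\ell_T/\ell_P\lesssim t/R$. Hence the right-hand side is at most $Cw(\tilde Q)/w(P)$ for any cube $\tilde Q$ of level $j$ that meets $T$. Summing squares and applying Part 1 to $Q$ with $\tau=2$ completes the proof. ∎

### A.2 Proof of Lemma 4.2

Fix a level $n$ and $0<t\le1$, and let $\mathcal S$ attain $\mathcal J(t)$. At most $C\#\mathcal S$ cubes $P$ of level $n$ are such that $B_8(P)$ meets an element of $\mathcal S$ of generation larger than $d(n+r)$.

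For all other cubes, $I_{n+r}u_{\mathcal S}=u_{\mathcal S}$ on the elements of $\mathcal U_{n+r}$ meeting $B_7(P)$ and on their neighbours. We split $u=u_{\mathcal S}+(u-u_{\mathcal S})$ and use (E1), (E2) and the finite overlap of the sets $B_8(P)$. Summation over these other cubes gives
$$\sum_PA_r(u,f;P)^2\lesssim\eta_{\mathcal S}^2+\|\nabla(u-u_{\mathcal S})\|^2\lesssim\eta_{\mathcal S}^2 .$$
Together with (2.3), this shows
$$\#\{P\text{ of level }n:\ A_r(u,f;P)^2>t\}\lesssim\mathcal J(t)/t\lesssim t^{-1/(1+2s)} .$$
The same argument with $\mathcal S=\mathcal T_0$ gives $A_r(u,f;P)\lesssim1$. Since $\gamma>1/(1+2s)$, it follows that $\sum_PA_r(u,f;P)^{2\gamma}\lesssim1$ on each level.

The quantity $G(Q)$ is a sum of at most $N+2$ terms, and $2\gamma<2$. By Lemma 4.1,
$$\sum_QG(Q)^{2\gamma}\lesssim N^2\Big(1+\sum_{P\text{ of level}\le N}A_r(u,f;P)^{2\gamma}\Big)\lesssim N^3 .\qquad∎$$

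## B Proof of the one-scale estimate

We prove Lemma 4.3. Write $I=I_{n+r}$, $U=U_{k,Q}$, $\rho=\rho_k(Q)$ and $B_t=B_t(Q)$. Let $\mathcal T'=\mathcal T_k\oplus\mathcal U_{n+r}$ and $J=J_{\mathcal T'}$.

*Proof of (4.2).* The elements of $\mathcal F_k(Q)$ belong to $\mathcal T'$, and their patches in $\mathcal T'$ lie in $B_7$. Moreover,
$$u_k-IU=(U-IU)-\Pi_Qe_k .$$
Apply (E1) on $\mathcal T'$ to this difference, and apply (E2) to $\eta_T(IU,f)$. This gives (4.2).

*Proof of (4.1).* We use the scaled form
$$a_n(v,\varphi)=a(v,\varphi)+4^n(v,\varphi)$$
with norm $\|\cdot\|_n$. Let $\varphi\in H_0^1(D)$ vanish outside $B_8(Q')\subset B_4$, with $\|\varphi\|_a=1$. Friedrichs' inequality gives $\|\varphi\|_n\lesssim1$. Let $\psi$ be the $a_n$-orthogonal projection of $\varphi$ onto $V(\mathcal T')$.

**(i) Duality.** We show that
$$2^n\|\varphi-\psi\|\lesssim\theta^2.\tag{B.1}$$
Put $F=\varphi-\psi$, and let $y\in H^1_0(D)$ solve $a_n(y,\cdot)=(F,\cdot)$. Then $\|y\|_n\le2^{-n}\|F\|$. Also $a(y,\cdot)=(g,\cdot)$ with $g=F-4^ny$, and $\|g\|\le2\|F\|$.

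Let $P$ be a cube of level $n'=n+\lfloor r/2\rfloor$. The function $y-\Pi_Py$ is $a$-harmonic in $B_8(P)$, and $\|\nabla\Pi_Py\|\lesssim2^{-n'}\|g\|_{B_8(P)}$. Lemma 4.1 gives
$$\|\nabla(y-Iy)\|_P\lesssim2^{-\mu r/2}\|\nabla y\|_{B_8(P)}+2^{-n'}\|g\|_{B_8(P)} .$$
We sum over $P$ and use $2^n\|y-Iy\|\lesssim2^{-r}\|\nabla y\|$. This yields $\|y-Iy\|_n\lesssim\theta^22^{-n}\|F\|$. Now (B.1) follows from $\|F\|^2=a_n(y-Iy,F)$.

**(ii) Localization.** Choose $0\le\chi\le1$ with $\chi=1$ on $B_5$, $\chi=0$ outside $B_6$, and $|\nabla\chi|\lesssim2^n$. Put $\psi_1=J(\chi\psi)$. On every patch on which $\chi$ is not constant, $\varphi$ vanishes. Hence (2.2) and (B.1) give $\|\chi\psi-\psi_1\|_n\lesssim\theta^2$. Since $\chi\varphi=\varphi$,
$$\|\varphi-\psi_1\|_n\le\|\chi(\varphi-\psi)\|_n+C\theta^2\le\|\varphi-\psi\|_n+C\theta^2 .$$
By Pythagoras' theorem,
$$\|\psi-\psi_1\|_n^2=\|\varphi-\psi_1\|_n^2-\|\varphi-\psi\|_n^2\lesssim\theta^2.\tag{B.2}$$

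**(iii) Testing the residual.** Let $z=J\Pi_Qe_k$. Then $\|z\|_n\lesssim\rho$ and
$$\Pi_Qe_k-z=(1-J)(U-IU).$$
The function $\varphi-\psi_1$ is supported in $B_7$, as are the patches of the elements that meet its support. Therefore
$$a(e_k,\varphi)=a(e_k,\psi_1)+a(\Pi_Qe_k-z,\varphi-\psi_1)+a(z,\varphi-\psi)+a(z,\psi-\psi_1).$$
We bound the four terms.

- The first is at most $C\eta_k(\mathcal C_k(Q))$, by (E3).
- The second is at most $C\|\nabla(U-IU)\|_{B_7}$, by the stability of $J$.
- The third equals $-4^n(z,\varphi-\psi)$, so it is at most $C\theta^2\rho$ by (B.1).
- The fourth is at most $C\theta\rho$, by (B.2).

Taking the supremum over $\varphi$ proves (4.1). ∎

## C Proof of the lower bound

We prove Theorem 5.3. After increasing $\alpha$ slightly, we may assume that it is not an integer. In this appendix, constants may depend on the example. We write $h_k=2^{-bk/2}$. By (M4), all elements of $\mathcal T_k$ have $h_T\gtrsim h_k$.

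### C.1 The example

Let $x_0=(1/2,1/2)$. Let $\kappa_0=1$ on the lower left and upper right quadrants of $D$, and $\kappa_0=\Lambda>1$ on the other two. Choose a smooth function $\omega$ supported in $(1/8,1/4)$ that equals one on an open interval $\mathcal I$. Set
$$\Phi(t)=\omega(t)\sum_{l\ge1}2^{-\alpha l}\sin(2^lt),\qquad\kappa(x)=\kappa_0(x)\,e^{\Phi(x_1)} .$$
The function $\Phi$ belongs to $C^\alpha$.

We recall the singularity at a checkerboard cross point [15]. The angular problem $-(\kappa_0\Theta')'=\nu^2\kappa_0\Theta$ has exactly one exponent in $(0,1]$. It is simple and equals
$$\nu=\tfrac4\pi\arctan\Lambda^{-1/2}.$$
We choose $\Lambda$ so large that $\nu<1/(8p+8)$ and $\nu$ is small compared with $\varepsilon$. With a radial cutoff $\chi_0$ supported in $B(x_0,1/8)$ and equal to one near $x_0$, put
$$u_\pm=\chi_0\,|x-x_0|^{\pm\nu}\,\Theta .$$

For $g\in L^2(D)$, the solution with right-hand side $g$ has the form
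$$z_g=(g,\zeta)\,u_++z_{\rm reg},\qquad\|z_{\rm reg}\|_{H^2(\mathcal T_0)}\lesssim\|g\|,\tag{C.1}$$
where the norm is taken piecewise. Near $x_0$ this is Kellogg's decomposition. Elsewhere it is piecewise $H^2$ regularity at a straight interface, after odd reflection across $\partial D$.

By Green's formula, the dual singular function $\zeta\in L^2(D)$ is a nonzero multiple of $u_-$ plus a function in $H_0^1(D)$. It solves the homogeneous equation away from $x_0$.

Let $X$ be smooth and concave on $[0,1]$, with $X=1$ on $[1/8,7/8]$, and with $X=0$ and $X''<0$ at both endpoints. Let $Y(t)=\cos(t-\tfrac12)-\cos\tfrac12$. For a large constant $M$, define
$$u=u_++M\,X(x_1)Y(x_2).$$
This function satisfies the boundary and transmission conditions, and $\partial_1u=0$ on the support of $\Phi$. Hence it is the solution for the piecewise defined right-hand side $f=-\kappa\Delta u\in L^\infty(D)$. The element residual of a polynomial $v$ is
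$$f+\nabla\cdot(\kappa\nabla v)=\kappa\big(\Delta v+\Phi'\,\partial_1v-\Delta u\big).\tag{C.2}$$

**The solution belongs to $\mathbb A^{p/2}$.** Let $\ell_T=h_T+\operatorname{dist}(T,x_0)$. The local error and the indicator of the Lagrange interpolant are at most $Ch_T^{p+1}\ell_T^{\nu-p-1}$. Bisect until $h_T^{p+1}\ell_T^{\nu-p-1}\le t$ for all elements.

The number of triangles of size $h$ that violate this condition is at most
$$Ch^{-2}\min\big\{1,\ (h^{p+1}/t)^{2/(p+1-\nu)}\big\}.$$
The sum over all generations is $O(t^{-2/(p+1)})$. By (M3), (E1) and Céa's lemma, we obtain meshes with at most $N\simeq t^{-2/(p+1)}$ elements and $\eta^2\lesssim t^2N\simeq N^{-p}$.

### C.2 The initial refinement is uniform

We use an elementary fact, which follows by taking $m$-th differences:
$$|F^{(m)}|\ge1\text{ on an interval of length }t\quad\Longrightarrow\quad\inf_{\deg q<m}\|F-q\|_{L^2}\gtrsim t^{m+1/2}.\tag{C.3}$$

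We have $|\partial_2^{2p}\Delta(XY)|=(X-X'')\cos(x_2-\tfrac12)\ge c>0$, and $\Delta u_+$ is piecewise smooth. For large $M$ we therefore have $|\partial_2^{2p}\Delta u|\ge1$ on each quadrant. For fixed $x_1$, the other terms in the bracket of (C.2) are polynomials in $x_2$ of degree less than $p$. By (C.3), every indicator on every mesh satisfies $\eta_T\gtrsim h_T^{2p+2}$.

Consequently, all elements are marked up to a step $k_0$ with
$$h_{k_0}\simeq H:=\delta^{1/(4p+4)} .$$
All later meshes have mesh size at most $CH$.

### C.3 The profile of the pollution

The duality argument below is of the type used to study pollution from corners [23]. Let $k\ge k_0$ and $\mathcal E_k=\|e_k\|_a^2=a(u,e_k)$.

On an element with vertex $x_0$, homogeneity shows that polynomials approximate $u$ with an energy error of at least $c\,h_T^\nu$. Hence
$$\mathcal E_k\gtrsim h_k^{2\nu}.\tag{C.4}$$

By (C.1), the function $z_g-(g,\zeta)u$ is piecewise $H^2$ with norm at most $C\|g\|$. Galerkin orthogonality gives
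$$(g,e_k)=(g,\zeta)\,\mathcal E_k+O(H\|g\|).$$
This means that
$$\|e_k-\mathcal E_k\zeta\|\lesssim H.\tag{C.5}$$

The derivative $\partial_1\zeta$ does not vanish identically on $\mathcal I\times(0,1/2)$. Otherwise $\zeta$ would be an affine function of $x_2$ there. Such a function solves the equation in the whole lower left quadrant, so by unique continuation it would equal $\zeta$ in that quadrant. This contradicts the singularity of $\zeta$ at $x_0$.

Since $\zeta$ is $C^1$ inside the quadrant, there is a disc $O_1\Subset\mathcal I\times(0,1/2)$ on which $|\partial_1\zeta|\ge c_*>0$.

Near $O_1$, let $v=u-\mathcal E_k\zeta$ and $y=Jv-u_k$, where $J=J_{\mathcal T_k}$. Locally, $v$ is bounded in $H^2$. By (C.5), we have $\|y\|\lesssim H$ and $\|\nabla y\|\lesssim1$ on a neighbourhood of $O_1$.

Let $\chi$ be a cutoff that equals one on $O_1$ and is supported in this neighbourhood. Then $a(v-u_k,J(\chi^2y))=0$, so $|a(y,J(\chi^2y))|\lesssim H$. With (2.2) we get $|a(y,\chi^2y)|\lesssim H$, and thus $\|\chi\nabla y\|^2\lesssim H$. Since $\partial_1u=0$ on $O_1$, it follows that
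$$\|\partial_1u_k+\mathcal E_k\,\partial_1\zeta\|_{O_1}^2\lesssim H.\tag{C.6}$$

### C.4 The number of elements

Call an element $T\in\mathcal T_k$ with $T\subset O_1$ *exceptional* if
$$\|\partial_1u_k\|_T<\tfrac12c_*\mathcal E_kh_T .$$
As long as $h_k\ge\sqrt\delta$, (C.4) and (C.6) show that the exceptional elements have total area at most $CH\delta^{-2\nu}$. This is a positive power of $\delta$. The union over all such steps $k\ge k_0$ therefore has area $o(1)$ as $\delta\to0$.

Now let $T\subset O_1$ be an element of generation $bk$ that is not exceptional. Put $h=h_k$ and $q=\partial_1u_k|_T$, so that $\|q\|_T\gtrsim h^{1+2\nu}$. Let $0\le\phi_T\le1$ be a smooth bump function supported in $T$ and scaled to $T$. Choose $l$ with $2^l\simeq h^{-1-\nu}$.

We test the bracket in (C.2) with $q\,\phi_T\cos(2^lx_1)$. On $T$,
$$\Phi'(x_1)=\sum_{l'}2^{(1-\alpha)l'}\cos(2^{l'}x_1).$$
The only nonoscillatory contribution is
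$$\tfrac12\,2^{(1-\alpha)l}\int_Tq^2\phi_T\,dx\gtrsim h^{(\alpha-1)(1+\nu)}\|q\|_T^2 .$$

All other terms oscillate in $x_1$ with frequency at least $2^{l-1}$. By inverse estimates and $\|\nabla u_k\|\lesssim1$, their amplitudes have $m$-th derivatives of size $O(h^{-C-m})$. Their coefficients are summable because $\alpha>1$. Repeated integration by parts shows that their sum is $O(h^m)$ for every $m$. For small $\delta$ we conclude that
$$\eta_T(u_k,f)\gtrsim h^{1+(\alpha-1)(1+\nu)}\|q\|_T\gtrsim h^{\xi},\qquad\xi=(1+\alpha)(1+\nu).$$

Consider a point of the concentric disc with half the radius of $O_1$ that lies in no exceptional element. By induction, the element containing it has generation $bk$ and is marked in step $k$, as long as $h_k^{2\xi}\ge C\delta$. These points form a set whose area is bounded below. Hence
$$\#\mathcal T_\delta\gtrsim\delta^{-1/\xi},$$
which is the first assertion if $\nu$ is small enough.

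### C.5 The error

It remains to show that the superfluous elements do not reduce the error. Choose a disc $O_2$ inside a quadrant on which $\kappa$ is constant, $u=MY(x_2)$, and $|Y^{(p+1)}|\ge c>0$. By (C.2) and (C.3), elements $T\subset O_2$ have $\eta_T\gtrsim h_T^{p+1}$.

Hence there is a step $k_1\ge k_0$ with
$$h_{k_1}\simeq h_*:=\delta^{1/(2p+2)}$$
in which all elements meeting a smaller concentric disc $O_2'$ have generation $bk_1$. At most $Ch_*^{-2}$ elements are marked before this step.

Fix a chain of dyadic cubes $Q_{n_0}\supset\dots\supset Q_{n_1}=Q$ with $B_8(Q_{n_0})\Subset O_2'$ and $n_1-n_0\ge4p/\mu$. For $k\ge k_1$, apply Lemma 4.3 to $Q_n$ with $r=\lfloor bk_1/2\rfloor-n$. For small $\delta$ the set $\mathcal C_k(Q_n)$ is empty.

The function $U_{k,Q_n}$ is bounded in $H^1$ and solves a Poisson equation with fixed smooth data in $B_8(Q_n)$. By interior regularity, $A_r(U_{k,Q_n},f;Q_n)\lesssim h_*^p$. Therefore
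$$\rho_k(Q_{n+1})\lesssim h_*^{\mu/4}\rho_k(Q_n)+h_*^p .$$
Iterating gives $\rho_k(Q)\lesssim h_*^p$, and (4.2) gives $\eta_k(\mathcal F_k(Q))^2\lesssim h_*^{2p}$.

So in each step $k\ge k_1$, at most $Ch_*^{2p}/\delta=Ch_*^{-2}$ marked elements meet $B_1(Q)$. We use this bound for $k<K$, and (5.1) with $s=p/2$ for $k\ge K$. In the whole run, at most $Ch_*^{-2}\log^2(1/\delta)$ marked elements meet $B_1(Q)$.

By (M4), each element of $\mathcal T_\delta$ that meets $Q$ and has $h_T\le h_*^{1+\varepsilon}$ has a cause of size at most $Ch_*^{1+\varepsilon}$ within distance $Ch_*^{1+\varepsilon}$. Such elements therefore cover an area of at most $Ch_*^{2\varepsilon}\log^2(1/\delta)=o(1)$.

On every other element meeting $Q$, (C.3) applied to $\partial_2u$ gives
$$\|\nabla(u-u_\delta)\|_T^2\gtrsim h_*^{2p(1+\varepsilon)}|T| .$$
Summing over these elements yields
$$\|\nabla(u-u_\delta)\|\gtrsim\delta^{\frac{p(1+\varepsilon)}{2p+2}},$$
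which implies the second assertion for small $\delta$. ∎
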